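# A Short Proof of Uniform Convergence for the Modified Likelihood

Claude

*Autonomous unpublished manuscript*

## Summary

A short, self-contained proof is given of the two theorems of Marron and Taylor (1984) on the cross-validated and jackknifed likelihoods of a kernel density estimator. As in their paper, the density is supported and bounded away from zero on a compact interval, and the kernel is a Hölder continuous probability density, positive at the origin. The proof shows that most bandwidths are well behaved, then compares an arbitrary bandwidth with a well-behaved neighbor. The same argument gives rates on any bandwidth range $[h_n,1]$ with $nh_n/\log n\to\infty$, and needs no upper bound on the density. An example shows that the first theorem fails if the kernel is only uniformly continuous.

## 1. Introduction

Suppose $X_1,X_2,\ldots$ are independent with density $f$ and distribution function $F$, and write $\mathbf X=\{X_1,\ldots,X_n\}$. A kernel $K$ and a bandwidth $\lambda>0$ determine the estimator

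$$f_\lambda(x,\mathbf X)=n^{-1}\sum_{i=1}^n K_\lambda(x-X_i),\qquad K_\lambda(u)=\lambda^{-1}K(u/\lambda).\tag{1.1}$$

Let $f_\lambda(x,\mathbf X_{(j)})$ be the corresponding average over the $n-1$ observations other than $X_j$. Two criteria for choosing $\lambda$ are

$$\hat R^{CV}(\lambda)=n^{-1}\sum_{i=1}^n\log f_\lambda(X_i,\mathbf X_{(i)}),\tag{1.2}$$

$$\hat R^{Jack}(\lambda)=n^{-1}\sum_{i=1}^n\Big[\log f_\lambda(X_i,\mathbf X)-\log f_\lambda(X_i,\mathbf X_{(i)})+n^{-1}\sum_{j=1}^n\log f_\lambda(X_i,\mathbf X_{(j)})\Big].\tag{1.3}$$

Their population counterpart is

$$R(\lambda)=\int\log g_\lambda\,dF,\qquad g_\lambda=f*K_\lambda .$$

Wong (1983) compared these three quantities for fixed $\lambda$. Marron and Taylor (1984) showed, under the assumptions recalled in Section 3, that their differences vanish almost surely, uniformly over a range of shrinking bandwidths.

Their argument controls $f_\lambda(x,\mathbf X)/g_\lambda(x)$ for all $x\in[a,b]$, the support of $f$, and all $\lambda$ in the range. It partitions both variables, estimates the oscillation of the ratio on each cell, and applies the Marcinkiewicz–Zygmund inequality at the vertices. A second argument, for the leave-one-out estimators, is only indicated, and the remaining steps are taken from Wong. I know of no other published proof of these theorems.

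Other methods for controlling $f_\lambda-g_\lambda$ need further hypotheses. The integration by parts of Nadaraya (1965) requires a kernel of bounded variation. Einmahl and Mason (2005) use Talagrand's inequality, and assume a bounded density and an entropy condition on the translates and dilates of $K$. Portier (2026) obtains relative bounds by symmetrization for piecewise monotone kernels. With any of these, the sample average of $\log g_\lambda$ would still need its own uniform bound.

The present proof is shorter for two reasons.

First, the criteria evaluate the estimator only at the observations. Given $X_i$, the leave-one-out estimate at $X_i$ is an average of independent variables. A single bandwidth therefore involves just $n+1$ scalar averages, all covered by one elementary inequality. No supremum over $x$ and no function space is needed.

Second, the ratio never has to be compared at two bandwidths. Integrating the scalar bound over the bandwidth shows that every $\lambda$ lies very close to a bandwidth at which all $n+1$ averages are accurate. Moving to that bandwidth and changing the deleted observation are both small additive perturbations of the estimates in (1.2) and (1.3). One deterministic comparison then proves both theorems.

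The ingredients have precedents. Division by $g_\lambda$ comes from Wong's argument, as followed by Marron and Taylor, and the scalar inequality is a form of Bernstein's. Conditioning on a held-out point is standard in cross-validation. The closest instance I know is in Lee, Ryu, Lee and Jeon (2026, proof of Theorem 6.1), who bound held-out ratios in probability, using a bandwidth grid and a compactly supported Lipschitz kernel. Passing from an integral bound to a uniform one, which here takes the place of a grid, is a classical idea; compare Garsia, Rodemich and Rumsey (1970). The contribution of this note is the reduction of both theorems to these few steps.

Section 2 shows that the modulus of continuity of $K$ must enter the proof. Section 3 states the theorems, and the Appendix proves them without using Section 2 or any of the cited results.

## 2. Counterexample

One might hope to shorten the proof further by approximating $K$, uniformly and in $L^1$, by smooth kernels. Such approximation cannot suffice. For $f$ uniform on $[0,1]$, there is a uniformly continuous probability density $K$, with $K(0)>0$, such that

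$$\sup_{n^{-1/5}/4\le\lambda\le n^{-1/5}}\hat R^{CV}(\lambda)\to+\infty\qquad\text{a.s.},\tag{2.1}$$

although $g_\lambda\le1$ and hence $R(\lambda)\le0$.

The construction uses the familiar device of an open dense set $U\subset\mathbb R$ of Lebesgue measure at most 1. Take $0\in U$, and put

$$\psi_m(u)=\min\big\{1,\ m\operatorname{dist}\big(u,\ \mathbb R\setminus(U\cap(-m,m))\big)\big\}.$$

These functions increase with $m$, vanish off $U$, and eventually equal 1 at each point of $U$. Let $E_{k,m}$ be the event that some rational $t\in(2^k,2^{k+1})$ satisfies

$$\psi_m\big(t(X_i-X_j)\big)=1\quad\text{for all distinct } i,j\le32^k .$$

The set of $t$ for which all these points $t(X_i-X_j)$ lie in $U$ is a finite intersection of open dense sets. It therefore contains a rational in $(2^k,2^{k+1})$, so $P(E_{k,m})\uparrow1$ as $m\to\infty$. Choose $m_k$ with $P(E_{k,m_k})\ge1-2^{-k}$, and set

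$$K=Z^{-1}\sum_{k\ge1}k^{-2}\psi_{m_k},$$

where $Z\in(0,2)$ normalizes the integral. The series converges uniformly, so $K$ is uniformly continuous, and $K(0)>0$.

Almost surely $E_{k,m_k}$ occurs for all large $k$. If $32^{k-1}<n\le32^k$, the corresponding $\lambda=1/t$ lies in the range of (2.1), and $K_\lambda(X_i-X_j)\ge2^{k-1}/k^2$ for all distinct $i,j\le n$. Thus $\hat R^{CV}(\lambda)\ge\log(2^{k-1}/k^2)$, which proves (2.1).

## 3. Positive Results

The assumptions are those of Marron and Taylor. For some $a<b$ and $\gamma>0$,

$$f\ge\gamma\ \text{ on }[a,b],\qquad f=0\ \text{ elsewhere}.\tag{3.1}$$

The kernel is a probability density and, for some $C_1,\alpha>0$,

$$K(0)>0,\qquad |K(x)-K(y)|\le C_1|x-y|^\alpha\quad\text{for all }x,y.\tag{3.2}$$

Necessarily $\alpha\le1$, since $K$ is not constant. The kernel need not be symmetric, compactly supported or of bounded variation, and $f$ may be unbounded. Finally, let $h_n$ be nonrandom numbers with

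$$0<h_n\le1,\qquad nh_n/\log n\to\infty.\tag{3.3}$$

**Theorem 1.** *If the probability densities $f$ and $K$ and the sequence $h_n$ satisfy (3.1)–(3.3), then*

$$\sup_{\lambda\in[h_n,1]}\Big|\hat R^{CV}(\lambda)-\int\log(f*K_\lambda)\,dF\Big|=O\bigg(\sqrt{\frac{\log n}{nh_n}}\bigg)\qquad\text{a.s.}$$

**Theorem 2.** *With the same hypotheses,*

$$\sup_{\lambda\in[h_n,1]}\big|\hat R^{CV}(\lambda)-\hat R^{Jack}(\lambda)\big|=O\Big(\frac1{nh_n}\Big)\qquad\text{a.s.}$$

The proof also shows that, almost surely for all large $n$, every logarithm involved is finite. No boundary correction at $a$ or $b$ is needed.

Marron and Taylor assert convergence to zero over $[n^{-1/2+\beta},n^{-\beta}]$ for small $\beta>0$. (The endpoints are interchanged in their display (3.2); the inequality following it shows the intended order.) Both of their theorems follow on taking $h_n=n^{-1/2}$.

## Appendix: Proof of Theorems

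**Two elementary bounds.** By (3.2), $K(x)\le\int_x^{x+1}K+C_1\le M:=1+C_1$. Put $w=(b-a)/4$. If $x\in[a,b]$ and $0<\mu\le2$, then $x-\mu u\in[a,b]$ either for all $u\in[0,w]$ or for all $u\in[-w,0]$. Since $g_\mu(x)=\int K(u)f(x-\mu u)\,du$, it follows that

$$c\le g_\mu(x)\le M/\mu,\qquad\text{where } c=\gamma\min\Big\{\int_0^wK,\ \int_{-w}^0K\Big\}>0.\tag{A.1}$$

Next, let $\bar Y$ be the average of $m$ independent copies of a variable $Y$ with $0\le Y\le B$ and $EY^2\le B$. Then

$$P\big(|\bar Y-EY|>\varepsilon\big)\le2e^{-m\varepsilon^2/(4B)},\qquad 0<\varepsilon\le1.\tag{A.2}$$

Indeed, $e^u\le1+u+u^2$ for $|u|\le1$, so $Ee^{tY}\le\exp(tEY+t^2B)$ for $|t|\le1/B$. Markov's inequality for $e^{tm(\bar Y-EY)}$, with $t=\pm\varepsilon/(2B)$, gives (A.2).

**Step 1: Most bandwidths are good.** Set

$$p=2+\frac2\alpha,\qquad B_n=\frac M{ch_n},\qquad \varepsilon_n=\sqrt{\frac{4(p+3)B_n\log n}{n-1}}.$$

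By (3.3), we may restrict attention to $n$ so large that $h_n\ge1/n$ and $\varepsilon_n\le1/2$. Call $\mu\in[h_n,2]$ *good* if

$$\max_{i\le n}\bigg|\frac{f_\mu(X_i,\mathbf X_{(i)})}{g_\mu(X_i)}-1\bigg|\le\varepsilon_n
\quad\text{and}\quad
\bigg|n^{-1}\sum_{i=1}^n\log g_\mu(X_i)-R(\mu)\bigg|\le\varepsilon_n .$$

Since $|\log(1+s)|\le2|s|$ for $|s|\le1/2$, a good $\mu$ satisfies

$$\min_{i\le n}f_\mu(X_i,\mathbf X_{(i)})\ge c/2,\qquad |\hat R^{CV}(\mu)-R(\mu)|\le3\varepsilon_n.\tag{A.3}$$

For fixed $\mu$, inequality (A.2) with $B=B_n$ applies to each of the $n+1$ averages in this definition:

- Given $X_i$, the $n-1$ variables $K_\mu(X_i-X_j)/g_\mu(X_i)$, $j\ne i$, are i.i.d., lie in $[0,B_n]$, and have mean 1. Their second moment is therefore at most $B_n$.
- The $n$ variables $\log(g_\mu(X_i)/c)$ are i.i.d. and lie in $[0,\log B_n]$ by (A.1). Here $B_n\ge1$, so $\log B_n\le\sqrt{B_n}\le B_n$.

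Thus $\mu$ fails to be good with probability at most $2(n+1)n^{-p-3}$.

Let $V_n$ be the Lebesgue measure of the set of $\mu\in[h_n,2]$ that are not good. The defining expressions are jointly continuous in $\mu$ and the observations, so Tonelli's theorem gives

$$E\sum_n n^pV_n\le\sum_n4(n+1)n^{-3}<\infty .$$

Hence, almost surely, $V_n<n^{-p}$ for all large $n$. For such $n$, *every* interval $[\lambda,\lambda+n^{-p}]$ with $\lambda\in[h_n,1]$ contains a good bandwidth.

**Step 2: Comparison with a good bandwidth.** Take such an $n$, any $\lambda\in[h_n,1]$, and a good $\mu\in[\lambda,\lambda+n^{-p}]$. Then $0\le\lambda^{-1}-\mu^{-1}\le n^{2-p}=n^{-2/\alpha}$. For $|u|\le b-a$, condition (3.2) gives

$$|K_\lambda(u)-K_\mu(u)|\le Mn^{-2/\alpha}+nC_1\big((b-a)n^{-2/\alpha}\big)^\alpha\le C_2/n,$$

with $C_2=M+C_1(b-a)^\alpha$. So replacing $\lambda$ by $\mu$ changes $g_\lambda$, and every kernel estimate, by at most $C_2/n$ on $[a,b]$. Deleting $X_i$ instead of $X_j$ exchanges one summand, and so changes a leave-one-out estimate by at most $M/((n-1)h_n)$. Therefore, for all $i$ and $j$,

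$$\big|f_\lambda(X_i,\mathbf X_{(j)})-f_\mu(X_i,\mathbf X_{(i)})\big|\le\delta_n:=\frac{C_2}n+\frac M{(n-1)h_n}.\tag{A.4}$$

The same bound holds with $f_\lambda(X_i,\mathbf X)$ as the first term, because it is the average over $j$ of $f_\lambda(X_i,\mathbf X_{(j)})$.

For large $n$ we have $\delta_n\le c/4$. By (A.3) and (A.4), all these estimates then lie in $[c/4,\infty)$, where the logarithm has Lipschitz constant $4/c$. Each logarithm in the $i$th summand of (1.2) or (1.3) is thus within $4\delta_n/c$ of $\log f_\mu(X_i,\mathbf X_{(i)})$. Likewise, by (A.1), $\log g_\lambda$ is within $4\delta_n/c$ of $\log g_\mu$ on $[a,b]$. Averaging gives

$$|\hat R^{CV}(\lambda)-\hat R^{CV}(\mu)|\le\frac{4\delta_n}c,\qquad
|\hat R^{Jack}(\lambda)-\hat R^{CV}(\mu)|\le\frac{12\delta_n}c,\qquad
|R(\lambda)-R(\mu)|\le\frac{4\delta_n}c .$$

Together with (A.3), this shows that almost surely, for all large $n$ and all $\lambda\in[h_n,1]$,

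$$|\hat R^{CV}(\lambda)-R(\lambda)|\le3\varepsilon_n+\frac{8\delta_n}c,\qquad
|\hat R^{CV}(\lambda)-\hat R^{Jack}(\lambda)|\le\frac{16\delta_n}c .$$

Since $\varepsilon_n=O\big(\sqrt{\log n/(nh_n)}\big)$ and $\delta_n=O(1/(nh_n))$, both theorems follow. ∎

## References

Einmahl, U. and Mason, D.M. (2005), "Uniform in bandwidth consistency of kernel-type function estimators", *Ann. Statist.*, 33, 1380–1403.

Garsia, A.M., Rodemich, E. and Rumsey, H., Jr. (1970), "A real variable lemma and the continuity of paths of some Gaussian processes", *Indiana Univ. Math. J.*, 20, 565–578.

Lee, J., Ryu, S., Lee, J. and Jeon, J.M. (2026), "Pointwise confidence intervals and bandwidth selection for kernel density and regression estimation on Riemannian manifolds", arXiv:2612.43616.

Marron, J.S. and Taylor, R.L. (1984), "On the modified likelihood for density estimation", North Carolina Institute of Statistics, Mimeo Series #1560.

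Nadaraya, E.A. (1965), "On non-parametric estimates of density functions and regression curves", *Theory Probab. Appl.*, 10, 186–190.

Portier, F. (2026), "A uniform relative deviation inequality for VC-subgraph classes", arXiv:2607.11719.

Wong, W.H. (1983), "A note on the modified likelihood for density estimation", *J. Amer. Statist. Assoc.*, 78, 461–463.
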